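# Learning from Anonymous Forecast Errors: Removing Common Mistakes without Track Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted average can offset the mistakes that forecasters share only if each forecaster's exposure to them can be learned from a track record. We study the factor model of forecast errors when no track record is usable, so that no choice of weights improves on equal weights in a large crowd. We find the limiting mean squared forecast error (MSFE) of the best nonlinear combination. For symmetric populations of forecasters, equal weights cannot be beaten in the limit. For generic populations, the common factors can be removed completely. The optimal excess MSFE with $p$ forecasts is then of order $1/p$, which an oracle who knows every loading cannot improve. If idiosyncratic variances are independent of the loadings, the generic order is $p^{-1/2}$ for one factor and $p^{-1/2}\log p$ for any larger number. A single data-driven rule attains these rates, up to an unavoidable term due to unforecastable shocks. It learns the factor structure from a fixed number of unlabeled past surveys.

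## 1 Introduction

Whether anything reliably improves on the simple average is one of the oldest questions about forecast combination. The optimal weights of Bates and Granger (1969) often lose to equal weights in practice (Clemen, 1989; Stock and Watson, 2004). The usual explanations are that weights are hard to estimate (Smith and Wallis, 2009), that relative performance is unstable, and that forecasters enter and leave the panel (Capistrán and Timmermann, 2009).

Lee and Seregina (2020) start from the fact that survey respondents tend to miss in the same direction. Averaging leaves this part of the error untouched. They describe it by latent factors and build weights from a factor-based estimate of the precision matrix. This requires a growing number of observations on the same forecasters with stable loadings. Their later work allows structural breaks (Lee and Seregina, 2023), Shi et al. (2020) exploit latent groups, and Johnson et al. (2026) allow sporadic participation. All of these methods attach a history to each respondent.

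This paper asks whether common mistakes can be removed when no such history exists. The survey may be anonymous, the panel may be replaced every period, or the loadings may be redrawn every period. Weighting is then useless. However, a common shock that affects forecasters unequally changes the shape of the cross-section of forecasts as well as its location. We determine when the shock can be read from the shape, and how accurately.

Several literatures come close to this question. Prelec et al. (2017) and Palley and Soll (2019) correct for shared information by asking respondents to predict each other. Powell et al. (2024) replace these extra questions by the skewness of probability forecasts, so the idea that skewness is informative is not new. If the distribution of loadings were known, extracting the factors from one survey would be an unlinked regression. For that problem Abid et al. (2017) propose moment estimators, Azadkia and Balabdaoui (2024) prove asymptotic normality under identifiability, and Balabdaoui et al. (2025) study identifiability. Liang et al. (2023) show that $d+1$ power sums generically determine $d$ unknowns in the noiseless case. With an unknown design, the closest results we know are the uniqueness theorems of Basu and Bresler (2000) for planar tomography with unknown angles and of Yao et al. (2021) for shuffled low-rank matrices. Uniqueness and pointwise asymptotics do not determine the MSFE, which can be dominated by rare, nearly ambiguous values of the factors.

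We obtain three results. First, we find the limiting MSFE of the best anonymous combination for every population of forecasters. With one factor, either equal weights are asymptotically optimal or the factor can be removed entirely. Second, we give matching upper and lower bounds on the rate of convergence for any number of factors. Generically, losing all identities costs only a constant multiple of the oracle's excess MSFE. Third, we construct a rule that attains the optimal rates without knowing the population, the number of factors, or which rate applies. It needs no sparsity assumption.

Section 2 sets up the model and Section 3 describes the method. Section 4 states the theorems, Section 5 works out an example, and Section 6 concludes. The proofs are in Section 7.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the Euclidean norm of the coefficients of a polynomial map. The vector of ones is $\iota$, a bar denotes a cross-sectional average, and $dS$ is the Jacobian of $S$. We put $\delta=p^{-1/2}$. Positive constants $c,C$ may change from line to line and may depend on the model, but not on $p$ or $T$. We write $a_p\asymp b_p$ if $c\le a_p/b_p\le C$ for large $p$.

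## 2 Approximate Factor Models for Anonymous Forecast Errors

In round $t$ we receive forecasts $x_t=(x_{1t},\dots,x_{pt})'$ of $y_t$, with errors

$$
e_{it}=y_t-x_{it}=\tau u_t+b_{it}'f_t+\sigma_{it}z_{it}. \tag{2.1}
$$

Here $f_t\in\mathbb R^q$ contains the common factors and $\sigma_{it}z_{it}$ is idiosyncratic. The term $\tau u_t$, with $\tau\ge0$, is a shock that nobody can foresee. The *type* $(b_{it},\sigma_{it})$ is drawn from an unknown *population* $G$. Write $\mu=\mathbb Eb$, $\tilde b=b-\mu$ and $\xi_{it}=\tilde b_{it}'f_t+\sigma_{it}z_{it}$. The distributional assumptions are in Section 4.1. We drop $t$ when discussing one round.

A *rule* is a measurable function $h:\mathbb R^p\to\mathbb R$ with $h(x+a\iota)=h(x)+a$ for all $a$. For $h(x)=w'x$ this is the usual constraint $w'\iota=1$. A rule is *anonymous* if it is invariant under permutations of the forecasts. Since $y-h(x)=\tau u+\mu'f-h(-\xi)$,

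$$
\mathrm{MSFE}(h)=\tau^2+\mathbb E\big[(\mu'f-h(-\xi))^2\big]. \tag{2.2}
$$

We call the second term the *excess* MSFE. An estimated rule is evaluated by substituting it into (2.2), just as estimated weights are evaluated by $\hat w'\Sigma\hat w$. This is its risk in an independent new round. Let $\mathrm{MSFE}_p^*$ be the infimum of (2.2) over anonymous rules.

Because $\mathbb E[\xi\mid f]=0$, a linear rule has

$$
\mathrm{MSFE}(w)=\tau^2+|\mu|^2+\mathbb E(w'\xi)^2 .
$$

Equal weights give $\tau^2+|\mu|^2+O(1/p)$. No weights, however estimated, reduce the cost $|\mu|^2$ of the common mistakes.

## 3 Factor Cumulant Combination

Let $Q_f$ be the law of $\xi_i$ given $f$, and let $\kappa_k(f)$ be its $k$-th cumulant. With $V=\mathrm{Var}(b)$,

$$
\kappa_2(f)=\mathbb E\sigma^2+f'Vf,\qquad \kappa_3(f)=\mathbb E(\tilde b'f)^3+3\,\mathrm{Cov}(b'f,\sigma^2),
$$

where the expectations are over types. For an order $K$, define the *shape map* $S=(\kappa_2,\dots,\kappa_K)$. Its value $S(f_t)$ is estimated by the vector $\hat s_t$ of cumulants of orders $2,\dots,K$ of the empirical distribution of $-x_{1t},\dots,-x_{pt}$. Computing $\hat s_t$ requires neither identities nor the outcome.

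The cumulant generating function of $Q_f$ is $s\mapsto\log\mathbb E\exp(s\tilde b'f+s^2\sigma^2/2)$. Hence $S$ belongs to the vector space $\mathcal P_q^1$ of polynomial maps on $\mathbb R^q$ whose component of order $k$ contains only terms of degrees $k,k-2,k-4,\dots$. Up to fixed nonzero multiples, its coefficients are the joint cumulants of $(b,\sigma^2)$. If $\sigma$ is independent of $b$, then $S$ lies in the subspace $\mathcal P_q^0$ in which that component is a form of degree $k$, plus a constant when $k$ is even.

The method fits a factor model to the shapes of past surveys. It then regresses the error of the average on the fitted factors.

> **Algorithm 1 (Factor Cumulant Combination).** The data are the forecasts and outcomes of rounds $1,\dots,T$.
>
> 1. For $(m,j)=(1,0),(1,1),(2,0),(2,1),\dots,(\bar q,1)$ in turn, minimize
> $$J=\sum_{t=1}^n|\hat s_t-\tilde S(g_t)|^2+\frac1p\Big(|\tilde S|^2+\sum_{t=1}^n|g_t|^2\Big)$$
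> over $\tilde S\in\mathcal P_m^j$ and $g_1,\dots,g_n\in\mathbb R^m$. Stop when the minimum is at most $(\log p)/p$, or at the last pair. Call the fitted map $\hat S$.
> 2. For any $s$, let $\hat g(s)$ minimize $|s-\hat S(g)|^2+|g|^2/p$.
> 3. Let $\hat\beta$ be the least squares coefficient of $y_t-\bar x_t$ on $\hat g(\hat s_t)$, $t=1,\dots,T$, without an intercept.
> 4. For new forecasts $x$ with shape $\hat s$, return $\hat h(x)=\bar x+\hat\beta'\hat g(\hat s)$.

All minima exist, and ties are broken measurably. The rule $\hat h$ is anonymous.

### 3.1 The Choice of the Tuning Parameters

The user supplies an upper bound $\bar q\ge q$ and a fixed order $K\ge2\bar q+3$. We set $n=1+\dim\mathcal P^1_{\bar q}$ and require $T\ge n$. Thus $n$ does not grow with $p$. Steps 1 and 2 are nonconvex polynomial problems, but their size depends on neither $p$ nor $T$.

## 4 Asymptotic Properties

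Let $\mathcal G^1$ be the class of all populations, and let $\mathcal G^0$ be the subclass in which $\sigma$ is independent of $b$. The latter includes homoskedastic errors. A statement holds for *generic* $G\in\mathcal G^j$ if it holds whenever $(\mu,S)$, with $K=2q+3$, avoids the zero set of a fixed nonzero polynomial on $\mathbb R^q\times\mathcal P_q^j$. Lemma 2 lists the properties that we use.

Among populations in $\mathcal G^j$ supported on a fixed box, the generic ones form a weakly open and dense set. Indeed, the raw moments of laws on a box fill a convex set with nonempty interior, and they correspond to cumulants by a polynomial bijection. For $\mathcal G^0$ this applies to each of the two marginals.

### 4.1 Assumptions

**(A.1)** (Population) In each round the $p$ types are i.i.d. from $G$. The law $G$ does not depend on $p$, has compact support in $\mathbb R^q\times(0,\infty)$, and has $\mu\ne0$ and $V$ positive definite.

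**(A.2)** (One round) In each round, $u_t\sim N(0,1)$, $f_t\sim N(0,I_q)$, $z_t\sim N(0,R)$ and the vector of types are mutually independent. The matrix $R$ is a correlation matrix with eigenvalues bounded away from zero and infinity uniformly in $p$.

**(A.3)** (Time series) The process $(f_t,u_t)$ is stationary and Gaussian, with absolutely summable autocovariances, and its law does not depend on $p$. The vector $(f_1,\dots,f_n)$ has a density.

Nothing is assumed about how types or idiosyncratic errors are related across rounds. The past surveys may come from one panel with its labels erased or from entirely different panels.

The rates are stated under one of the following conditions, each of which defines a sequence $r_p$.

**(C.1)** $G$ is generic in $\mathcal G^1$. Put $r_p=1/p$.

**(C.2)** $q\ge2$ and $G$ is generic in $\mathcal G^0$. Put $r_p=p^{-1/2}\log p$.

**(C.3)** $q=1$, $G\in\mathcal G^0$, and there is a smallest odd $k_0\ge3$ with $\mathbb E\tilde b^{k_0}\ne0$. Put $r_p=p^{-3/(2k_0)}$ and take $K\ge k_0$.

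Condition (C.3) covers every asymmetric one-factor population in $\mathcal G^0$. Generically $k_0=3$.

### 4.2 Convergence of the MSFE

**Theorem 1.** *Assume (A.1)–(A.2) with $R=I_p$. For every population,*

$$
\lim_{p\to\infty}\mathrm{MSFE}_p^*=\tau^2+L(G),\qquad L(G)=\mathbb E\,\mathrm{Var}(\mu'f\mid Q_f).
$$

*(i) If $Q_f=Q_{-f}$ for all $f$, then $L(G)=|\mu|^2$, so equal weights are asymptotically optimal. This holds whenever $(\tilde b,\sigma)$ and $(-\tilde b,\sigma)$ have the same law.*

*(ii) If $q=1$ and $Q_f\ne Q_{-f}$ for some $f$, then $L(G)=0$.*

*(iii) If $G$ has finite support, then $L(G)=0$ if and only if $A\mu=\mu$ for every matrix $A$ such that $(A\tilde b,\sigma)$ has the law of $(\tilde b,\sigma)$.*

Thus symmetry is the only obstacle when there is one factor or finitely many groups of forecasters. The one-factor case is the one that Lee and Seregina (2020) select most often in their application. The next theorem is our main result.

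**Theorem 2.** *Assume (A.1)–(A.2) and one of (C.1)–(C.3). Then*

$$
\mathrm{MSFE}_p^*-\tau^2\asymp r_p .
$$

*The lower bound holds for all rules, anonymous or not. Moreover, for every population, a rule that may depend on $R$ and on all $p$ types has excess MSFE at least $c/p$.*

The last statement covers the Bates–Granger weights computed from the true covariance matrix of the current panel. Under (C.1), an anonymous rule therefore matches this oracle in order of magnitude.

The rate under (C.2) does not depend on the number of factors. Informally, $q$ cumulants determine $f$ only up to finitely many alternatives, and the next one, of order $q+2$, must decide among them. It is lost in sampling noise when $|f|^{q+2}\le\delta$. This ball contributes $\int|f|^2df\asymp\delta$ to the risk, whatever $q$ is. For $q\ge2$, the Borsuk–Ulam theorem forces a further set of ambiguous directions. These contribute $\delta$ at each of about $\log p$ scales.

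**Theorem 3.** *Assume (A.1)–(A.3) and one of (C.1)–(C.3).*

*(i) As $p\to\infty$, for any sequence $T\ge n$, bounded or not, Algorithm 1 selects $q$ factors with probability tending to one, and*

$$
\mathrm{MSFE}(\hat h)=\tau^2+O_P\Big(r_p+\frac{\tau^2}{T}\Big).
$$

*Whatever the dependence between rounds, $y_{T+1}-\hat h(x_{T+1})=\tau u_{T+1}+O_P\big((r_p+\tau^2/T)^{1/2}\big)$.*

*(ii) Suppose that $\tau>0$ and the rounds are independent. Let $G^+$ be obtained from $G$ by adding $\tau T^{-1/2}\mu/|\mu|$ to every loading. Under at least one of $G$ and $G^+$, any rule chosen on the basis of $e_1,\dots,e_T$ has excess MSFE at least $\tau^2/(4T)$ with probability at least $1/4$.*

By Theorem 2 and part (ii), neither term in part (i) can be improved. When $\tau=0$, a fixed number of past rounds gives the same rate as complete knowledge of $G$.

## 5 A Closed-Form Example

Let $q=1$ and $R=I_p$, and let $(b,\sigma^2)$ equal $(1,1)$ or $(3,3)$ with equal probability. Then $\mu=2$, and $Q_f$ has cumulant generating function $s^2+\log\cosh(fs+s^2/2)$. This gives

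$$
\kappa_2=2+f^2,\qquad\kappa_3=3f,\qquad\kappa_4=3-2f^4,\qquad\kappa_6=16f^6-90f^2 .
$$

With $G$ known, the common error $2f$ is removed without bias by

$$
h(x)=\bar x-\frac23\cdot\frac{p}{(p-1)(p-2)}\sum_{i=1}^p(x_i-\bar x)^3 .
$$

Given $f$, the unbiased third sample cumulant of $\xi$ has covariance $\kappa_4/p$ with $\bar\xi$. Its variance is

$$
\frac{\kappa_6}{p}+\frac{9(\kappa_2\kappa_4+\kappa_3^2)}{p-1}+\frac{6p\,\kappa_2^3}{(p-1)(p-2)} .
$$

Averaging over $f$ yields

$$
\mathrm{MSFE}(h)-\tau^2=\frac7p+\frac49\Big(\frac{150}{p}-\frac{216}{p-1}+\frac{318p}{(p-1)(p-2)}\Big).
$$

Equal weights are exactly the best linear rule here, with excess MSFE $4+3/p$.

| Excess MSFE | $p=30$ | $p=50$ | $p=120$ | $p=500$ |
|---|---|---|---|---|
| Equal weights | 4.10 | 4.06 | 4.03 | 4.01 |
| Third-cumulant rule | 4.37 | 2.52 | 1.01 | 0.24 |

## 6 Conclusions

In the factor model of forecast errors, the absence of track records defeats weighted averages, but it does not in general prevent the removal of common mistakes. We have found the best attainable MSFE, its rate of convergence for generic populations, and a rule that reaches this rate from unlabeled data.

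The results concern a fixed population and a fixed number of factors, and the constants can be large near symmetric populations. Individual forecasters may change freely, but the population must be stable. Like the Bates–Granger criterion, (2.2) does not exploit serial correlation in the errors, which Liu and Vasnev (2026) study. High-order cumulants are noisy in small surveys, and we make no empirical claim about the size of the gain.

## 7 Appendix

We first prove four lemmas and then the theorems. Three standard facts are used; see Bochnak et al. (1998) and Hartshorne (1977).

- **(F1)** Let $X$ be a semialgebraic set of dimension $d$, $\Theta$ a finite-dimensional vector space, and $\mathcal I\subset X\times\Theta$ semialgebraic. Suppose each fiber of $\mathcal I$ over $X$ has codimension at least $m$. Then the fiber over a generic $\theta$ has dimension at most $d-m$, and is empty if $m>d$. The same holds for complex constructible sets. A semialgebraic null set lies in the zero set of a nonzero polynomial.
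- **(F2)** A positive nonincreasing semialgebraic function of $M\in[1,\infty)$ is at least $cM^{-C}$.
- **(F3)** A finite injective morphism from $\mathbb C^q$ onto a variety $Y$ is the normalization of $Y$, so every dominant morphism $\mathbb C^q\to Y$ factors through it. For $q\ge2$, a regular function on $\mathbb C^q\setminus\{0\}$ is a polynomial.

Call a nonnegative function $U$ of one round *tame* if, for every $m\ge1$, $\mathbb E[U^m\mid f]\le C_m(1+|f|)^{C_m}$ uniformly in $p$. Sums and products of tame variables are tame, and so is $|f|$.

**Lemma 1.** *Under (A.1)–(A.2), $D=\sqrt p\,(|\hat s-S(f)|+|\bar\xi|)$ is tame.*

*Proof.* Condition on $f$ and let $M_k=p^{-1}\sum_i\xi_i^k$. The Gaussian Poincaré inequality in $L^m$ (Pisier, 1986), applied given the types, yields for $m\ge2$

$$
\big\|M_k-\mathbb E[M_k\mid\text{types}]\big\|_m\le C_m|R|^{1/2}\big\||\nabla_zM_k|\big\|_m\le C_m\delta(1+|f|)^k,
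$$

since $|\nabla_zM_k|^2=k^2p^{-2}\sum_i\sigma_i^2\xi_i^{2k-2}$. The conditional mean is an average of i.i.d. variables bounded by $C(1+|f|)^k$, so its deviation from the $k$-th moment of $Q_f$ obeys the same bound. Cumulants of order at least two are translation invariant, so $\hat s$ is a fixed polynomial in $M_1,\dots,M_K$. The same polynomial in the moments of $Q_f$ equals $S(f)$. Hölder's inequality completes the proof. ∎

Let $H_k$ be the part of $\kappa_k$ of degree $k$, and put $H=(H_2,\dots,H_{q+2})$. On the $2q$-dimensional manifold $(\mathbb R^q\setminus\{0\})\times\mathbb S^{q-1}\times\mathbb R$ define

$$
\Phi(f,v,s)=\int_0^1dH(f+\theta sv)\,v\,d\theta\in\mathbb R^{q+1},
$$

so that $s\,\Phi(f,v,s)=H(f+sv)-H(f)$.

**Lemma 2.** *(a) Let $K\ge2q+3$. A generic $S\in\mathcal P_q^j$, viewed as a map on $\mathbb C^q$, has the following properties.*

- **(G1)** *The forms $H_2,\dots,H_K$ have no common zero other than $0$.*
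- **(G2)** *$S$ is injective.*
- **(G3)** *$dS(f)$ is injective for $f\ne0$, and also for $f=0$ if $j=1$.*

*(b) If $q\ge2$, a generic $(\mu,S)$ also has the following properties.*

- **(G4)** *Zero is a regular value of $\Phi$.*
- **(G5)** *Some real unit vector $v$ satisfies $H(v)=H(-v)$, $\mu'v\ne0$ and $\det(\nabla H_2(v),\dots,\nabla H_{q+1}(v))\ne0$.*

*Proof.* (a) We apply (F1) over $\mathbb C$, noting that a nonzero complex polynomial remains nonzero on real arguments. The components of $S$ have separate coefficients, so nontrivial linear conditions on different components are independent.

For $f\ne0$, the equations $H_k(f)=0$ are $K-1>q$ conditions. This gives (G1).

For $f\ne g$, the condition $\kappa_k(f)=\kappa_k(g)$ is nontrivial unless $g=\zeta f$ with $\zeta^k=1$. Pairs that are not of this form for any $k\le K$ impose $K-1>2q$ conditions. The other pairs form a set of dimension $q$. They impose at least $q+1$ conditions, because $\zeta\neq1$ cannot satisfy $\zeta^k=1$ for two consecutive $k$. This gives (G2).

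For nonzero $f$ and $v$, the condition $d\kappa_k(f)v=0$ is nontrivial: consider the $k$-th power of a linear form that vanishes at neither vector. These are $K-1>2q$ conditions. If $j=1$ and $f=0$, the condition is nontrivial for every odd order, and there are at least $q+1$ such orders. This gives (G3).

(b) There are $o=\lceil q/2\rceil\le q-1$ odd orders among $2,\dots,q+2$. Fix a unit vector $v$. The linear map $H\mapsto(\nabla H_k(v))_k$ is onto, and $kH_k(v)=v'\nabla H_k(v)$. So $H(v)=H(-v)$ means that the odd gradients lie in $v^\perp$, a condition of codimension $o$.

Recall that $m\le d$ vectors in $\mathbb R^d$ are dependent in codimension $d-m+1$. Requiring in addition that the odd gradients be dependent raises the codimension to $q$. Requiring instead that the $q+1-o$ even gradients be dependent raises it to $2o\ge q$. The sphere has dimension $q-1$. By (F1), for generic $H$, each of the two families of gradients is independent at every point of

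$$
Z_0=\{v\in\mathbb S^{q-1}:H(v)=H(-v)\}.
$$

On the open set where $f+sv\ne-f$, the linear map $H\mapsto\Phi(f,v,s)$ is onto, by the arguments in (a). By the parametric transversality theorem (Guillemin and Pollack, 1974), zero is a regular value there for almost every $H$, and hence for generic $H$.

At a zero of $\Phi$ with $f+sv=-f$, use the coordinates $f$ and $g=f+sv$. The rows of $d\Phi$ are $s^{-1}(-\nabla H_k(f),(-1)^{k-1}\nabla H_k(f))$. Odd and even rows lie in complementary subspaces, and each family is independent because $f/|f|\in Z_0$. This proves (G4).

The odd components of $H$ define an odd continuous map $\mathbb S^{q-1}\to\mathbb R^o$. By the Borsuk–Ulam theorem, $Z_0$ is nonempty. The odd gradients are independent and tangent to the sphere along $Z_0$, so $Z_0$ is a manifold of dimension $q-1-o$.

For fixed $v$, the polynomial $\mu'v\det(\nabla H_2(v),\dots,\nabla H_{q+1}(v))$ does not vanish identically on the subspace $H(v)=H(-v)$. To see this, take $\mu=\nabla H_2(v)=v$, the next $q-1$ gradients a basis of $v^\perp$, and the last gradient zero. By (F1), its zeros in $Z_0$ generically have dimension less than $q-1-o$. This proves (G5). ∎

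From now on, (C.1) means (G1)–(G3) with $j=1$, and (C.2) means (G1)–(G5) with $j=0$. These properties persist when $K$ is increased. Under (C.3), properties (G1)–(G3) hold with $j=0$, because $V>0$ and $(f^2,f^{k_0})$ determines $f$.

**Lemma 3.** *Assume (A.1)–(A.2) and one of (C.1)–(C.3). For each $M$ there is a function $\Delta$ of one round, with $\mathbb E\Delta^2\le Cr_p$, that has the following property. Suppose $\tilde S\in\mathcal P_q^1$ and a matrix $A$ satisfy*

$$
|A|,\ |A^{-1}|\le M,\qquad|\tilde S\circ A-S|\le M\delta. \tag{7.1}
$$

*Then every minimizer $g$ of $|\hat s-\tilde S(g)|^2+\delta^2|g|^2$ satisfies $|A^{-1}g-f|\le\Delta$.*

*Proof.* Define $\omega(f,\eta)=\sup\{|g-f|:g\in\mathbb R^q,\ |S(g)-S(f)|\le\eta\}$. Let $\rho(\eta)$ equal $\eta^2$, $\eta\log(2+1/\eta)$ or $\eta^{3/k_0}+\eta$ in the three cases, so that $\rho(\delta)\asymp r_p$. We first show that

$$
\int\omega(f,\eta)^2e^{-|f|^2/4}\,df\le C\rho(\eta)\qquad\text{for all }\eta>0. \tag{7.2}
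$$

The component $\kappa_2$ alone gives

$$
\omega(f,\eta)\le C(|f|+\sqrt\eta). \tag{7.3}
$$

This settles $\eta\ge1$, so let $\eta<1$.

*Case (C.1).* Let $\lambda(r)$ be the infimum of $|S(g)-S(f)|/|g-f|$ over $|f|\le r$ and $g\ne f$. The ratio diverges as $|g|\to\infty$, because of $\kappa_2$. A bounded sequence along which it tends to zero would contradict (G2) or (G3). So $\lambda$ is positive. It is also semialgebraic, and (F2) gives $\omega(f,\eta)\le C\eta(1+|f|)^C$.

*Case (C.2).* Define $\omega_H\ge\omega$ by using $H$ in place of $S$. It also satisfies (7.3). We claim that

$$
\int_{1\le|f|\le2}\omega_H(f,\eta)^2\,df\le C\eta\qquad\text{for all }\eta>0. \tag{7.4}
$$

Again we may take $\eta<1$. By (7.3), the relevant $g=f+sv$ correspond to points of a fixed compact set $\mathcal K=\{1\le|f|\le2\}\times\mathbb S^{q-1}\times[0,C]$.

By (G4), $\Phi^{-1}(0)$ is a closed submanifold of dimension $q-1$. The local form of a submersion and compactness give $|\Phi|\ge c\min\{1,\mathrm{dist}(\cdot,\Phi^{-1}(0))\}$ on $\mathcal K$. Let $Z$ be the projection to the $f$ coordinate of the zeros within distance $1/2$ of $\mathcal K$. On $\mathcal K$ we then have

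$$
|H(g)-H(f)|\ge c\,|g-f|\min\{1,\mathrm{dist}(f,Z)\}.
$$

For $a\le1$, the set $Z$ is covered by $Ca^{1-q}$ balls of radius $a$, so its $a$-neighborhood has volume at most $Ca$. The $\eta$-neighborhood contributes at most $C\eta$ to (7.4). Points at distance between $a$ and $2a$ contribute at most $C\eta^2/a$, and points at distance above one contribute at most $C\eta^2$. Summing over $a=\eta,2\eta,4\eta,\dots$ proves (7.4).

By homogeneity, $\omega_H(rf,\eta)\le r\,\omega_H(f,\eta\max\{r^{-2},r^{-q-2}\})$. By (7.4), the shell $r\le|f|\le2r$ therefore contributes at most $C\eta\max\{1,r^q\}e^{-r^2/4}$ to (7.2). The sum over $r=2^l\eta^{1/(q+2)}$, $l\ge0$, is at most $C\eta\log(2+1/\eta)$. By (7.3), the remaining ball contributes at most $C\eta$.

*Case (C.3).* Suppose $|S(g)-S(f)|\le\eta$. If $fg\ge0$, then $|g^2-f^2|\le C\eta$ gives $|g-f|\le C\min\{\sqrt\eta,\eta/|f|\}$. The square of this bound integrates to at most $C\eta^{3/2}$. If $fg<0$, then $|f|^{k_0}+|g|^{k_0}\le C\eta$, which contributes at most $C\eta^{3/k_0}$. This completes the proof of (7.2).

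Now compare the minimizer $g$ with $Af$. By (7.1),

$$
|\hat s-\tilde S(g)|+\delta|g|\le\delta U_1,\qquad U_1=C\{D+(1+|f|)^K\}.
$$

For $\hat f=A^{-1}g$ it follows that $|\hat f|\le MU_1$ and

$$
|S(\hat f)-S(f)|\le|S(\hat f)-\tilde S(A\hat f)|+|\tilde S(g)-\hat s|+|\hat s-S(f)|\le\delta U,
$$

where $U=CU_1^K$ is tame. Put $\Delta=\omega(f,\delta U)$. Split according to whether $U\le1$ or $2^{l-1}<U\le2^l$, and use $\mathbb P(U>2^{l-1}\mid f)\le C8^{-l}(1+|f|)^C$. Then (7.2) gives

$$
\mathbb E\Delta^2\le C\sum_{l\ge0}8^{-l}\rho(2^l\delta)\le C\rho(\delta),
$$

because $\rho(2^l\delta)\le4^l\rho(\delta)$. ∎

The last lemma shows that finitely many shapes determine the whole shape map, up to a linear change of factors, and do so stably.

**Lemma 4.** *Assume (A.1) and one of (C.1)–(C.3), with the corresponding $j$, and let $n>\dim\mathcal P_q^1$. The following statements hold for almost every $(f_1,\dots,f_n)$.*

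*(a) Suppose $\tilde S\in\mathcal P_q^1$ and $g_t\in\mathbb R^q$ satisfy $\tilde S(g_t)=S(f_t)$ for all $t\le n$. Then $\tilde S\circ A=S$ and $g_t=Af_t$ for some invertible matrix $A$.*

*(b) For each $M$ there are $\epsilon,C>0$, depending on the $f_t$, with the following property. Suppose $\tilde S\in\mathcal P_q^j$, $|\tilde S|\le M$, $\max_t|g_t|\le M$, and $\eta=\max_t|\tilde S(g_t)-S(f_t)|\le\epsilon$. Then some $A$ satisfies $|A|,|A^{-1}|\le C$ and $|\tilde S\circ A-S|\le C\eta$.*

*Proof.* Consider a semialgebraic family of subsets of $\mathbb R^q$ indexed by $\mathcal P_q^1$. The tuples that lie entirely in some member with empty interior form a set of dimension at most $\dim\mathcal P_q^1+n(q-1)<nq$. So, for almost every tuple, each member that contains all the $f_t$ has nonempty interior. We apply this to the two families

$$
Z_1(\tilde S)=\{f:S(f)\in\tilde S(\mathbb R^q)\},\qquad Z_2(\dot S)=\{f:\dot S(f)\in\mathrm{im}\,dS(f)\}.
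$$

We may also assume that all $f_t$ are nonzero and that $f_1,\dots,f_q$ form a basis.

(a) By (G1) and the Nullstellensatz, every monomial of sufficiently high degree lies in the homogeneous ideal $(H_2,\dots,H_K)$. Induction on the degree shows that $\mathbb C[f]$ is a finite module over $\mathbb C[\kappa_2,\dots,\kappa_K]$. Thus $S$ is a finite morphism onto an irreducible variety $Y$ of dimension $q$.

Since $Z_1(\tilde S)$ has nonempty interior, the Zariski closure of $\tilde S(\mathbb C^q)$ contains $Y$. This closure is irreducible of dimension at most $q$, so it equals $Y$. By (G2) and (F3), $\tilde S=S\circ B$ for a polynomial map $B$.

Both $S$ and $\tilde S$ commute with complex conjugation, and their components of order $k$ have parity $(-1)^k$. Since $S$ is injective, $B$ is real and odd. The component $\mathbb E\sigma^2+B'VB$ of $\tilde S$ has degree at most two, and $V$ is positive definite, so $B$ is linear. It is invertible because $\dim Y=q$. Take $A=B^{-1}$. Injectivity of $S$ gives $g_t=Af_t$.

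(b) Let $\Gamma(\tilde S,g_1,\dots,g_n)=(\tilde S(g_t))_{t\le n}$, and let $\mathcal L$ be the affine subspace of $\mathcal P_q^j\times\mathbb R^{qn}$ on which $g_t=f_t$ for $t\le q$. We show that $\Gamma|_{\mathcal L}$ has an injective differential at the true point $(S,f_1,\dots,f_n)$.

A kernel element satisfies $\dot S(f_t)+dS(f_t)\dot g_t=0$ for all $t$. So $Z_2(\dot S)$ has nonempty interior, and the minors of order $q+1$ of $[dS,\dot S]$ vanish identically. By Cramer's rule, the equation $dS(f)X(f)=\dot S(f)$ defines a regular vector field $X$ on the subset of $\mathbb C^q$ where $dS$ is injective. By parity, $X$ is odd.

If $j=1$ or $q\ge2$, then (G3) and (F3) show that $X$ is a polynomial. Suppose its leading part $X_d$ has degree $d\ge2$. Comparing terms of degree $k-1+d$ gives $dH_k\,X_d=0$ for all $k$. By (G1), the map $(H_2,\dots,H_K)$ is finite, so its differential is injective on a dense set. Hence $X_d=0$, a contradiction.

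If $j=0$ and $q=1$, the component of order two gives $X(f)=\alpha/f+\beta f$. The component of $\dot S$ of order $k_0$ is then a nonzero multiple of $\alpha f^{k_0-2}+\beta f^{k_0}$. Since $\dot S\in\mathcal P_1^0$, we get $\alpha=0$.

In all cases $X$ is linear and $\dot g_t=-X(f_t)$. Since $\dot g_t=0$ for $t\le q$, we have $X=0$, and the kernel is trivial. Near the true point, the distance to that point within $\mathcal L$ is therefore at most a constant times the change in $\Gamma$.

Finally, take any bounded sequence $(\tilde S,g_1,\dots,g_n)$ with $\eta\to0$, and define $A$ by $Af_t=g_t$ for $t\le q$. By (a), along any convergent subsequence $A$ tends to an invertible matrix. The point $(\tilde S\circ A,A^{-1}g_1,\dots,A^{-1}g_n)$ lies in $\mathcal L$, has the same value of $\Gamma$, and tends to the true point. The local bound applies to it, so no sequence can violate (b). ∎

### 7.1 Proof of Theorem 1

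Given $f$, the vector $\xi$ has law $Q_f^{\otimes p}$. Hence $f$ and $\xi$ are conditionally independent given $Q_f$, and (2.2) is at least $\tau^2+L(G)$ for every rule.

The law $Q_f$ is sub-Gaussian, so it is determined by its cumulants. By martingale convergence and the density of bounded continuous functions, $\mathbb E[\mu'f\mid Q_f]$ can be approximated in $L^2$ by $\psi(S(f))$, with $K$ finite and $\psi$ bounded and continuous. By Lemma 1, the excess MSFE of the anonymous rule $\bar x+\psi(\hat s)$ tends to $\mathbb E(\mu'f-\psi(S(f)))^2$. This proves the limit.

(i) Since $f$ and $-f$ have the same law and $Q_f=Q_{-f}$, we have $\mathbb E[\mu'f\mid Q_f]=0$.

(ii) Some odd cumulant is a nonzero odd polynomial in $f$. The value of $\kappa_2$ determines $|f|$, and this odd cumulant determines the sign of $f$ outside a finite set.

(iii) Suppose that $A$ preserves the law of $(\tilde b,\sigma)$. Then $A$ is invertible and $Q_{A'f}=Q_f$. If $L(G)=0$, it follows that $\mu'A'f=\mu'f$ almost everywhere, so $A\mu=\mu$.

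Conversely, let $(\tilde b_l,\sigma_l)$ be the atoms. For almost every $f$, the pairs $(\tilde b_l'f,\sigma_l)$ are distinct. Finite normal mixtures are identifiable (Teicher, 1963). Thus $Q_g=Q_f$ implies $\tilde b_l'g=\tilde b_{\pi(l)}'f$ for all $l$, where $\pi$ is a permutation that preserves the masses and the $\sigma_l$.

For each $\pi$, the vectors $f$ for which this system is solvable form a subspace. Discard the finitely many proper subspaces that arise. For any remaining $\pi$, the solution is $g=A'f$ with $A\tilde b_l=\tilde b_{\pi(l)}$, because the $\tilde b_l$ span $\mathbb R^q$. By hypothesis $A\mu=\mu$, so $\mu'g=\mu'f$. Therefore $Q_f$ determines $\mu'f$ almost surely. ∎

### 7.2 Proof of Theorem 2

*Upper bound.* Let $\hat f$ minimize $|\hat s-S(g)|^2+\delta^2|g|^2$. The rule $\bar x+\mu'\hat f$ has error $\tau u+\bar\xi+\mu'(f-\hat f)$. Lemmas 1 and 3 bound its excess MSFE by $Cr_p$.

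*The oracle bound.* Write $z=c_0z^{(1)}+z^{(2)}$, where $c_0>0$ is fixed, $z^{(1)}\sim N(0,I_p)$, and $z^{(2)}\sim N(0,R-c_0^2I_p)$ is independent of $z^{(1)}$. Condition on $f$, $z^{(2)}$ and the types. Let $N$ be the average of the variables $c_0\sigma_iz_i^{(1)}$ with weights proportional to $\sigma_i^{-2}$. Then $N$ is independent of $\xi-N\iota$, and $h(-\xi)=-N+h(N\iota-\xi)$. So the conditional excess MSFE is at least

$$
\mathrm{Var}(N)=c_0^2\Big/\sum_i\sigma_i^{-2}\ge c/p .
$$

This proves the last statement of the theorem and the lower bound under (C.1).

*A two-point inequality.* Now let $G\in\mathcal G^0$. Fix a rule and put $\mathcal R(f)=\mathbb E[(\mu'f-h(-\xi))^2\mid f]$. We compare two values of $f$ by moment matching, as in Wu and Yang (2020).

For $s$ bounded away from zero, let $P_f^s$ be the law of $\tilde b'f/s+z^{(1)}_1$. Its density relative to the standard normal law is

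$$
\mathbb E\exp\Big(\frac{x\,\tilde b'f}{s}-\frac{(\tilde b'f)^2}{2s^2}\Big)=\sum_{l\ge0}\frac{\mathbb E(\tilde b'f)^l}{s^l\,l!}\,\mathrm{He}_l(x),
$$

where $\mathrm{He}_l$ are the Hermite polynomials. By Jensen's inequality this is at least $\exp(-f'Vf/(2s^2))$. For $|f|,|g|\le1$, orthogonality gives

$$
\chi^2(P_g^s,P_f^s)\le C\sum_{l\ge2}\frac{\{\mathbb E(\tilde b'g)^l-\mathbb E(\tilde b'f)^l\}^2}{s^{2l}\,l!}.
$$

Here $H_l(f)$ is the $l$-th cumulant of $\tilde b'f$. Suppose that, for some fixed $m$,

$$
H_l(g)=H_l(f)\ \ (2\le l<m),\qquad|H_m(g)-H_m(f)|+(|f|+|g|)^{m+1}\le C\delta. \tag{7.5}
$$

Then the moments of order below $m$ agree, and those of order $m$ differ by at most $C\delta$. Since $b$ is bounded, the divergence is at most $C/p$.

The variables $(\sigma_i)$ and $z^{(2)}$ are independent of the loadings. Condition on them and apply the bound with $s=c_0\sigma_i$ to each coordinate. The Kullback–Leibler divergence between the laws $\mathbb P_g$ and $\mathbb P_f$ of $\xi$ is therefore at most $C$. Hence $\int\min(d\mathbb P_f,d\mathbb P_g)\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6). Thus (7.5) implies

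$$
\mathcal R(f)+\mathcal R(g)\ge c\,\{\mu'(f-g)\}^2. \tag{7.6}
$$

*Case (C.3).* Take $m=k_0$, $g=-f$ and $0<f\le\delta^{1/k_0}$. Integrating (7.6) gives $\mathbb E\mathcal R(f)\ge c\delta^{3/k_0}$.

*Case (C.2).* Take $v$ from (G5) and put $H^-=(H_2,\dots,H_{q+1})$. This map takes the same value at $v$ and $-v$, and its differential is invertible at both points. So there is a local diffeomorphism $\gamma$ with $\gamma(v)=-v$ and $H^-\circ\gamma=H^-$. By local uniqueness, $\gamma(rf)=r\gamma(f)$ for $r$ near one. Extend $\gamma$ by homogeneity to the cone $\mathcal C$ over a small spherical cap around $v$.

If two points of $\mathcal C$ have the same value of $H^-$, rescale both by a common factor so that $H_2$ equals $H_2(v)$. They are then close to $v$ and must coincide. Hence $\gamma$ is injective on $\mathcal C$. If the cap is small enough, then on $\mathcal C$

$$
|\det d\gamma|\ge c,\qquad|\gamma(f)|\le C|f|,\qquad|\mu'(f-\gamma(f))|\ge c|f|.
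$$

The function $F=H_{q+2}\circ\gamma-H_{q+2}$ is homogeneous of degree $q+2$, and $F(v)=0$. If $\nabla F(v)$ were zero, the $q$-dimensional graph of $d\gamma(v)$ would lie in the kernel of the differential of $(f,g)\mapsto H(g)-H(f)$ at $(v,-v)$. By (G4), that kernel has dimension $q-1$. So $\nabla F(v)\ne0$, and by Euler's identity it is tangent to the sphere. It follows that, for $\eta\le1$, the part of the cap where $|F|\le\eta$ has surface measure at least $c\eta$.

Define

$$
\mathcal U=\{f\in\mathcal C:\ \delta^{1/(q+2)}\le|f|\le\delta^{1/(q+3)},\ |F(f)|\le\delta\}.
$$

For $f\in\mathcal U$, the pair $(f,\gamma(f))$ satisfies (7.5) with $m=q+2$. The density of $f$ is bounded below near zero. A change of variables and (7.6) give

$$
\begin{aligned}
\mathbb E\mathcal R(f)&\ge c\int_{\mathcal U}\{\mathcal R(f)+\mathcal R(\gamma(f))\}\,df\ge c\int_{\mathcal U}|f|^2\,df\\
&\ge c\int_{\delta^{1/(q+2)}}^{\delta^{1/(q+3)}}r^{q+1}\,\frac{\delta}{r^{q+2}}\,dr\ge c\,\delta\log(1/\delta).
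\end{aligned}
$$

This is the required lower bound. ∎

### 7.3 Proof of Theorem 3

(i) *Model selection.* By (A.3), Lemma 4 applies almost surely, and the law of $(f_1,\dots,f_n)$ does not depend on $p$. By Lemma 1, $J=O_P(1/p)$ at the true parameters. So the true pair $(q,j)$ passes the test in Step 1 with probability tending to one.

View any earlier model as a subset of $\mathcal P_q^1$ by adding unused coordinates. By Lemma 4(a), an exact fit to $S(f_1),\dots,S(f_n)$ must have the form $S\circ A^{-1}$. This is impossible with fewer than $q$ factors, because $S$ is injective. It is also impossible in $\mathcal P_q^0$ when $j=1$, because maps in $\mathcal P_q^0$ have zero differential at the origin.

In an earlier model, the minimum of $\max_t|\tilde S(g_t)-S(f_t)|$ over parameters of norm at most $M$ is therefore positive. It is semialgebraic in $M$, so by (F2) it is at least $cM^{-C}$, with constants depending on the $f_t$. Passing the test would require parameters of norm at most $\sqrt{\log p}$ for which this residual is $O_P(\sqrt{(\log p)/p})$. The probability of this tends to zero. Hence $(q,j)$ is selected with probability tending to one.

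*Factors.* The minimum of $J$ in the true model is $O_P(1/p)$. So the fitted parameters are $O_P(1)$ and the residuals are $O_P(\delta)$. Fix $\epsilon>0$. By Lemma 4(b), there is a deterministic $M$ such that, for large $p$, the map $\hat S$ satisfies (7.1) for some $A$ with probability at least $1-\epsilon$. We work on this event.

Put $\hat f_t=A^{-1}\hat g(\hat s_t)$. Lemma 3 gives $|\hat f_t-f_t|\le\Delta_t$ in every round, where $\Delta_t$ depends on that round alone and $\mathbb E\Delta_t^2\le Cr_p$. By Markov's inequality, $T^{-1}\sum_t(\Delta_t^2+\bar\xi_t^2)=O_P(r_p)$. This needs no independence between rounds.

*Regression.* The vector $\hat\mu=A'\hat\beta$ is the least squares coefficient of $\bar e_t=\tau u_t+\mu'f_t+\bar\xi_t$ on $\hat f_t$. Thus

$$
\hat\mu-\mu=\Big(\frac1T\sum_t\hat f_t\hat f_t'\Big)^{-1}\frac1T\sum_t\hat f_t\{\tau u_t+\bar\xi_t+\mu'(f_t-\hat f_t)\}.
$$

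By (A.3), $T^{-1}\sum_tf_tf_t'$ is almost surely positive definite for each $T\ge n$ and tends in probability to $I_q$. Its inverse is therefore bounded in probability uniformly in $T\ge n$. Replacing $f_t$ by $\hat f_t$ changes the matrix by $O_P(r_p^{1/2})$, so the inverse in the display is $O_P(1)$.

By the Cauchy–Schwarz inequality, the last average in the display equals $\tau T^{-1}\sum_tf_tu_t+O_P(r_p^{1/2})$. The first term has mean zero, and its variance is $O(\tau^2/T)$ by Gaussianity and the summability of the autocovariances. Hence $|\hat\mu-\mu|^2=O_P(r_p+\tau^2/T)$.

In any further round,

$$
|y-\hat h(x)-\tau u|\le|\bar\xi|+|\hat\mu-\mu|\,|f|+|\hat\mu|\,\Delta .
$$

Squaring and integrating over an independent round gives the bound on the MSFE. Applying the inequality to round $T+1$ gives the bound on the realized error. Since $\epsilon$ was arbitrary, (i) follows.

(ii) Let $a=\tau T^{-1/2}\mu/|\mu|$. The pair $(f,\xi)$ has the same law under $G$ and $G^+$. By (2.2) and the triangle inequality in $L^2$, the square roots of the two excess MSFEs of any rule add up to at least $|a|$. So no rule has excess MSFE below $|a|^2/4$ under both populations.

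The past errors are functions of $(f_t,\xi_t,\tau u_t+\mu'f_t)_{t\le T}$. The two laws of these variables have Kullback–Leibler divergence $T|a|^2/(2\tau^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two probabilities of an excess MSFE of at least $|a|^2/4=\tau^2/(4T)$ therefore add up to at least $1/2$. ∎
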